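# Tracking a Small Set of Arms in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $K$-armed adversarial bandit over $T$ rounds. The learner competes with a sequence of arms that has $S$ constant segments but uses only $k$ distinct arms. We give a polynomial-time algorithm whose expected regret against an oblivious adversary is $\tilde O(\sqrt{k(S+K)T})$, and show that this rate is minimax optimal up to logarithmic factors. Hence the size of the arm set is paid for once per distinct arm, whereas the classical $\tilde O(\sqrt{KST})$ bound pays for it once per segment. The algorithm knows neither $S$, $k$, nor the switching times, and it needs no gap, sparsity or stationarity condition. For stochastic rewards, the result closes a gap left open by Azizi et al. for non-stationary bandits with a small set of optimal arms.

**Index Terms.** Multi-armed bandits, switching regret, long-term memory, non-stationary environments.

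## I. Introduction

Many sequential decision problems change over time while returning to a few good decisions. A recommendation system may have a large catalog whose best item changes daily, although only a handful of items are ever best. A learner that searches the whole catalog after each change wastes what it found earlier. Exploiting this recurrence is difficult when the changes are unannounced and only the reward of the chosen item is observed.

The problem has been studied under both full and bandit feedback. Suppose that there are $K$ actions and $T$ rounds, and that the comparator has $S$ segments and $k$ distinct actions. Under full feedback, Bousquet and Warmuth [1] answered a question of Freund by obtaining regret $O(\sqrt{T(S\log T+k\log K)})$; see also [2]. This is called a *long-term memory* guarantee, because the dependence on $K$ is attached to $k$ and not to $S$.

Under bandit feedback, the standard guarantee is the $\tilde O(\sqrt{KST})$ bound of Exp3.S [3], which does not improve with small $k$. Zheng et al. [4] obtained a long-term memory bound of order $T^{2/3}$ when the loss vectors are sparse. The closest work to ours is by Azizi et al. [5]. For piecewise stationary stochastic rewards, given $k$ and an upper bound $S'$ on the number of stationary pieces, they prove the bound

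$$
\tilde O\big(k^{4/3}(K/S')^{1/3}\,T+k^{3/2}\sqrt{S'T}\big). \tag{1}
$$

Even when the second term dominates, (1) exceeds their lower bound by a factor of $k$, and they leave this gap open. Their method handles adversarial rewards only when task boundaries are announced, as is also assumed in [6]. Rates of the form $\sqrt{k(S+K)T}$ arise in context-lumpable bandits [7], [8], but there $S$ counts observed contexts and the rewards are stationary.

Tuning is a separate difficulty. For stochastic rewards, $\tilde O(\sqrt{KST})$ is attainable without knowing $S$ [9], even if $S$ counts only changes of the best arm [10], [11]. Against an adaptive adversary, such adaptation is impossible [12]. Two recent preprints, which we cite from memory and have not rechecked, concern oblivious adversaries. The first [13] treats deterministic losses and pays for exploration with gains over a benchmark. The second [14] obtains $\tilde O(\sqrt{KST})$ for unknown $S$ by searching dyadic intervals for improvements to a main learner. We claim no priority for that special case or for those two ideas.

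This paper determines the minimax regret, up to logarithmic factors, as a function of all four parameters.

- We give one algorithm with expected regret $\tilde O(\sqrt{k(S+K)T})$, simultaneously for all $k$ and $S$, against any oblivious adversary. We also prove a matching lower bound.
- For stochastic rewards, we obtain the same rate with $S$ counting only the segments of the best arm. This closes the gap in [5] and removes the need to know $k$ and $S$. Under a variation budget $V$, the same algorithm has regret $\tilde O(\sqrt{kKT}+(kV)^{1/3}T^{2/3})$.

Several components are borrowed. Protecting a benchmark with a multiplicative update and a lopsided prior comes from [15], [16], and the corresponding bandit trade-off was studied in [17]. Dyadic intervals are used as in [18], learners are stacked as in online boosting [19], and the reuse of past winners follows [1]. Our main technical contribution is a rule for choosing which arms to test, under which each success pays both for retesting the successful arm and for testing new arms. Its analysis (Lemma 2) yields the additive dependence on $S$ and $K$.

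Section II fixes notation, and Section III describes the model and the algorithm. Section IV states the results, Section V evaluates them in three scenarios, and Section VI concludes. The appendix contains the proofs.

## II. Mathematical Notation and Terminology

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The $i$-th standard basis vector of $\mathbb R^K$ is $e_i$. An *interval* is a set of consecutive rounds. It is *dyadic* if it equals $\{(\ell-1)n+1,\dots,\ell n\}$, where $n$ is a power of two and $\ell$ is a positive integer. A *prefix* of an interval is a subinterval with the same first round. The notation $\tilde O$ hides absolute constants and powers of $\log(KT)$.

## III. Problem Formulation and Algorithm

Let $K,T\ge2$. In round $t\in[T]$, the learner selects an arm $I_t\in[K]$ and observes only its reward $r_t(I_t)\in[0,1]$.

**Assumption 1.** The vectors $r_1,\dots,r_T\in[0,1]^K$ are arbitrary, and are fixed before the interaction starts.

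**Definition 1.** A *comparator* is a sequence $u\in[K]^T$. Its *segments* are the maximal intervals on which it is constant. Let $S_i$ be the number of segments with arm $i$, let $S=\sum_iS_i$, and let $k$ be the number of arms with $S_i>0$. Define

$$
\mathrm{Reg}(u)=\sum_{t=1}^Tr_t(u_t)-\mathbb E\sum_{t=1}^Tr_t(I_t),
\qquad
\Psi(u)=\sqrt{kK}+\sum_{i=1}^K\sqrt{S_i}.
$$

We take $T$ to be a power of two. This loses no generality, since we can append rounds with zero rewards and extend the last segment. Set

$$
L=\lceil8\log(KT)\rceil,\quad
\gamma=\frac1{48L^4},\quad
\rho=1-\gamma,\quad
J=48L^5,\quad
f_j=\frac{\rho^{J-j}}{96L^6}\quad(0\le j\le J). \tag{2}
$$

The algorithm has *layers* $0,\dots,J$. In round $t$, layer $j$ recommends a distribution $x_t^j$ on the arms. Layer $0$ recommends the uniform distribution, and each later layer tries to improve on the one below it.

Layer $j\ge1$ contains one *tester* for each pair $n,m\in\{1,2,4,\dots,T\}$ such that $\sqrt{mn/f_j}\le n/4$. The parameters of this tester are

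$$
\theta=\sqrt{\frac{mn}{f_j}},\qquad
p=\frac{f_j}{m},\qquad
H=\frac Tn,\qquad
\kappa=\frac mH,\qquad
C_0=\min\Big\{H,\sqrt{K/\kappa}\Big\}. \tag{3}
$$

The tester divides $[T]$ into $H$ dyadic *windows* of length $n$. It has $m$ numbered *seats*. During a window, each seat $\sigma$ is either empty or holds a candidate arm $i_\sigma$ with a wealth $w_\sigma$. An occupied seat is *active* while $e^{-7L^2}<w_\sigma<1$.

Let $N_\ell(i)$ be the number of the tester's windows before window $\ell$ that were won by arm $i$, in the sense of Step 5 below. Let $N_\ell=\sum_iN_\ell(i)$.

**Algorithm 1.** Round $t$ consists of five steps.

1. *Seating.* Each tester that starts a window $\ell$ refills its seats independently, using its own source of randomness. A seat receives arm $i$ with probability
$$
q_\ell(i)=\frac1{3H}\Big(N_\ell(i)+\frac{C_0+N_\ell}{K}\Big), \tag{4}
$$
and stays empty with the remaining probability. Occupied seats start with wealth $e^{-L}$.

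2. *Recommendation.* For $j=1,\dots,J$, each tester of layer $j$ computes
$$
y_t=x_t^{j-1}+\frac{\sum_{\sigma\text{ active}}w_\sigma\,(e_{i_\sigma}-x_t^{j-1})}{1+\sum_{\sigma\text{ occupied}}w_\sigma}. \tag{5}
$$
The layer then sets $x_t^j=x_t^{j-1}+L^{-2}\sum(y_t-x_t^{j-1})$, where the sum is over its testers.

3. *Play.* Draw an *owner* $o_t$. Each seat, whether occupied or not, is the owner with the probability $p$ of its tester. With the remaining probability there is no owner. Independently, draw a uniform sign $\xi_t\in\{-1,1\}$ and a uniform $U_t\in[0,1]$. Let $I_t^j$ be the sample from $x_t^j$ obtained from $U_t$ by inversion.
   - If there is no owner, play $I_t^J$.
   - If the owner is an active seat and $\xi_t=1$, play its candidate.
   - Otherwise, play $I_t^{j-1}$, where $j$ is the layer of the owner.

4. *Update.* If the owner is an active seat, multiply its wealth by $1+2\xi_tr_t(I_t)\theta/n$.

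5. *Record.* A window that ends in this round is *won* if one of its seats has wealth at least $1$. Its winner is the candidate in the lowest-numbered such seat.

These steps are well defined. The probabilities in (4) sum to $(C_0+2N_\ell)/(3H)\le1$. Each layer has at most $(1+\log_2T)^2\le L^2$ testers, so $y_t$ and $x_t^j$ are distributions. The total probability of having an owner is at most $L^2\sum_jf_j\le1/2$. Finally, the multiplier in Step 4 lies in $[1/2,3/2]$.

**Remark 1.** The first term of (4) brings back arms that have won before. The second term samples arms uniformly, at a rate that grows with the total number of wins. A tester that finds no improvements therefore does not increase its exploration. Lower layers give poorer recommendations, which is why they own fewer rounds.

## IV. Analysis of the Regret

We first bound the regret of Algorithm 1, and then show that no algorithm does substantially better. The upper bound follows by showing that each layer removes a fraction $\gamma$ of the regret of the layer below it, up to an additive error, while its exploration cost is covered by that improvement.

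### A. Upper Bounds

**Theorem 1.** Let Assumption 1 hold. There is an absolute constant $c$ such that Algorithm 1 satisfies, for every comparator $u$,

$$
\mathrm{Reg}(u)\le c\log^8(KT)\Bigg(\underbrace{\sqrt{kKT}}_{\text{finding the arms}}+\underbrace{\sum_{i=1}^K\sqrt{S_iT}}_{\text{switching among them}}\Bigg). \tag{6}
$$

In particular, $\mathrm{Reg}(u)=\tilde O(\sqrt{k(S+K)T})$.

**Remark 2. Interpretation of Theorem 1.**

*The two terms.* The first term in (6) is the cost of solving $k$ separate $K$-armed problems, and it does not grow with $S$. The second is at most $\sqrt{kST}$, which is the Exp3.S rate for a learner that is told the $k$ arms in advance. Thus, when $S\ge K$, not knowing those arms costs only logarithmic factors.

*Comparison with earlier bounds.* Since $k\le\min\{S,K\}$, the rate is never worse than $\tilde O(\sqrt{KST})$. Ignoring logarithms, it is smaller by a factor of $\sqrt{\min\{S,K\}/k}$.

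*The role of obliviousness.* The proof uses the fact that the rewards do not react to which arms are seated. By [12], a guarantee that holds for all $S$ at once is impossible against adaptive adversaries.

Theorem 1 also applies to stochastic rewards.

**Corollary 1.** Suppose that $r_1,\dots,r_T$ are independent random vectors in $[0,1]^K$ with means $\mu_1,\dots,\mu_T$. Suppose that some set of $k$ arms contains a maximizer $u_t$ of $\mu_t$ for every $t$. Let $S$ be the number of segments of $u$, and let $V=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$. Then Algorithm 1 satisfies

$$
\mathbb E\sum_{t=1}^T\Big(\max_i\mu_t(i)-\mu_t(I_t)\Big)
=\tilde O\Big(\sqrt{kKT}+\min\big\{\sqrt{kST},\,(kV)^{1/3}T^{2/3}\big\}\Big).
$$

**Remark 3. Interpretation of Corollary 1.** The means may change in every round. At the additive price $\sqrt{kKT}$, the corollary replaces $K$ by $k$ both in the best-arm switching rate of [10], [11] and in the variation rate of [20]. The setting of [5] also allows the $k$ comparator arms to be suboptimal. That case is covered too, because Theorem 1 holds for every $u$.

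### B. Lower Bound

**Theorem 2.** Let $2\le k\le\min\{S,K\}$ and $S\le T$. For every algorithm, even one that knows $k$ and $S$, there are fixed rewards and a comparator $u$ with at most $S$ segments and at most $k$ arms such that

$$
\mathrm{Reg}(u)\ge\frac1{60}\min\Big\{T,\sqrt{k(S+K)T}\Big\}.
$$

**Remark 4.** The proof is a standard concatenation of the instances in [3], and the $\sqrt{kST}$ part was already noted in [5]. Since regret never exceeds $T$, Theorems 1 and 2 show that the minimax regret is $\tilde\Theta(\min\{T,\sqrt{k(S+K)T}\})$.

## V. Examples to Illustrate Various Scenarios

The following comparisons evaluate the bounds analytically and omit logarithmic factors.

*Scenario 1: Both $K$ and $S$ are large.* Let $k=2$ and $K=S=\sqrt T$. The Exp3.S bound is linear in $T$. The bound (1), optimized over $S'$, is $T^{9/10}$. Theorem 1 gives $T^{3/4}$, which is also the minimax rate for competing with a single fixed arm.

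*Scenario 2: A sequence of related tasks.* Suppose that $S$ tasks of length $\tau$ arrive in succession, and that their best arms lie in a set of size $k$. The average regret per task is of order $\sqrt{k\tau(1+K/S)}$. After about $K$ tasks, it matches the rate of a $k$-armed bandit, although the task boundaries are never revealed.

*Scenario 3: Some arms do not recur.* Suppose that $k_0$ arms share $S$ segments, and $k_1$ further arms appear once each. Since $k_1\le\sqrt{k_1K}$, the bound (6) is of order $\sqrt{(k_0+k_1)KT}+\sqrt{k_0ST}$. The occasional arms do not increase the cost of switching among the recurring ones.

## VI. Conclusion

We showed that long-term memory is achievable under bandit feedback, at the minimax rate $\tilde\Theta(\sqrt{k(S+K)T})$ and without knowledge of $k$ or $S$.

Several questions remain. The constants and the logarithmic factor in (6) are large, so the algorithm establishes the rate but is not a practical method. Our guarantee holds in expectation, and a high-probability version would be useful. It would also be of interest to determine the rate against adaptive adversaries when $k$ and $S$ are known.

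## Appendix

### A. Intermediate Results

We use the following consequences of (2):

$$
L\ge12,\qquad L\ge2\log_2(2T),\qquad L\ge3(1+\log T),\qquad e^L\ge(KT)^8 .
$$

Fix a comparator $u$ and write $\Psi=\Psi(u)$. Let $\mathbb E_t$ denote expectation given everything that precedes Step 3 of round $t$.

Fix a layer $j\ge1$. Define the advantage of arm $i$ over the layer below, in a round $t$ and on an interval $P$, by

$$
a_t(i)=r_t(i)-\langle x_t^{j-1},r_t\rangle,\qquad A(P,i)=\sum_{t\in P}a_t(i).
$$

For every seat $\sigma$ of the layer and every arm $i$, whether or not $i$ occupies $\sigma$, define

$$
z_t(\sigma,i)=\frac{2\theta}{n}\,\mathbf 1\{o_t=\sigma\}\Big(\mathbf 1\{\xi_t=1\}\,r_t(i)-\mathbf 1\{\xi_t=-1\}\,r_t(I_t^{j-1})\Big).
$$

In round $t$, the wealth of each active seat is multiplied by $1+z_t(\sigma,i_\sigma)$. Since $p\theta^2=n$ and $\theta\le n/4$, we have

$$
|z_t(\sigma,i)|\le\frac12,\qquad
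\mathbb E_tz_t(\sigma,i)=\frac{a_t(i)}\theta,\qquad
\mathbb E_tz_t(\sigma,i)^2\le\frac4n. \tag{7}
$$

From (3) we also have

$$
\theta/\sqrt\kappa=\sqrt{T/f_j}. \tag{8}
$$

The first lemma bounds the gain and the exploration cost of a tester in terms of its number of wins.

**Lemma 1.** Let $N$ be the total number of won windows of a tester in layer $j$. Then

$$
\mathbb E\sum_t\langle y_t-x_t^{j-1},r_t\rangle\ge\frac\theta2\,\mathbb EN-1, \tag{9}
$$

$$
-\frac p2\,\mathbb E\sum_t\sum_{\sigma\text{ active}}a_t(i_\sigma)\le3L^2\Big(f_j\theta\,\mathbb EN+\sqrt{f_jKT}\Big). \tag{10}
$$

*Proof.* Let $W_t$ and $W_t^+$ be the total wealth of the tester's occupied seats before and after the update in round $t$. By (5), (7) and the inequality $v\ge\log(1+v)$,

$$
\langle y_t-x_t^{j-1},r_t\rangle
=\theta\,\mathbb E_t\frac{W_t^+-W_t}{1+W_t}
\ge\theta\,\mathbb E_t\log\frac{1+W_t^+}{1+W_t}.
$$

The logarithms telescope within a window. The initial total wealth is at most $me^{-L}$. The final total wealth is nonnegative, and is at least $1$ if the window is won. Hence the left side of (9) is at least $\theta\log2\cdot\mathbb EN-\theta Hme^{-L}$. Since $\theta Hm\le T^2\le e^L$, this proves (9).

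The final wealth of an occupied seat is at least $e^{-7L^2}/2$. Summing over the rounds of a window in which that seat is active gives

$$
\sum z_t(\sigma,i_\sigma)\ge\sum\log\big(1+z_t(\sigma,i_\sigma)\big)\ge L-7L^2-\log2\ge-7L^2 .
$$

By (4), the expected number of occupied seats, summed over all windows, is at most $m(C_0+2\mathbb EN)/3$. By (7), the left side of (10) is therefore at most

$$
\frac p2\cdot7L^2\theta\cdot\frac{m(C_0+2\mathbb EN)}3\le3L^2f_j\theta\,(C_0+\mathbb EN).
$$

Finally, (8) gives $f_j\theta C_0\le\sqrt{f_jKT}$. ∎

Next, we study the seating rule on its own. The following lemma says that a tester wins often whenever a few arms could win many of its windows. Other arms may also be able to win those windows, and may take the credit for them.

**Lemma 2.** Fix the parameters of a tester, and fix sets $\mathcal A_{\ell,\sigma}\subseteq[K]$ for $\ell\in[H]$ and $\sigma\in[m]$. Fill the seats according to (4). Say that seat $\sigma$ succeeds in window $\ell$ if it holds an arm of $\mathcal A_{\ell,\sigma}$. If some seat succeeds, the window is won by the arm in the lowest-numbered successful seat.

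Suppose that a fixed collection of $B$ windows is *marked*, and that each marked window $\ell$ has a fixed *label* $i_\ell\in\bigcap_\sigma\mathcal A_{\ell,\sigma}$. Let $B_i$ be the number of marked windows with label $i$, and suppose that there are at most $k$ distinct labels, where $k\ge1$. Then the total number $N$ of won windows satisfies

$$
\mathbb EN\ge\frac B4-\frac{129L}{\sqrt\kappa}\Big(\sqrt{kK}+\sum_i\sqrt{B_i}\Big). \tag{11}
$$

*Proof.* Call a marked window a *miss* if it is not won, and a *hit* if it is won by its label. Let $\mathbb P_\ell$ denote probability given the history before window $\ell$.

*Step 1: Comparing hits and misses.* In a marked window, let $\beta_\sigma$ be the conditional probability that seat $\sigma$ does not succeed. Then $\mathbb P_\ell(\text{miss})=\prod_\sigma\beta_\sigma$. Consider the event that seat $\sigma$ holds $i_\ell$ and no other seat succeeds. Its probability is

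$$
q_\ell(i_\ell)\prod_{\sigma'\ne\sigma}\beta_{\sigma'}\ge q_\ell(i_\ell)\,\mathbb P_\ell(\text{miss}).
$$

These $m$ events are disjoint, and each implies a hit. Thus

$$
\mathbb P_\ell(\text{hit})\ge\frac\kappa3\Big(N_\ell(i_\ell)+\frac{C_0+N_\ell}K\Big)\mathbb P_\ell(\text{miss}). \tag{12}
$$

If $H<\sqrt{K/\kappa}$, the right side of (11) is negative because $B\le H$. We may therefore assume that $C_0=\sqrt{K/\kappa}$. If $\kappa\ge K$, the factor in (12) is at least $1/3$. Each marked window is then missed with probability at most $3/4$, and (11) follows. So we also assume that $\kappa<K$, which gives $C_0>1$.

*Step 2: Arms that have already won.* Consider any stopping time by which arm $i$ has won a window. By (12), each later marked window with label $i$ satisfies

$$
\mathbb P_\ell(\text{miss})\le\frac{3\,\mathbb P_\ell(\text{hit})}{\kappa N_\ell(i)}.
$$

Every such hit increases $N_\ell(i)$ by one, so the sum of $1/N_\ell(i)$ over these hits is at most $1+\log H$. Conditionally on the history at the stopping time, we obtain

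$$
\mathbb E[\text{number of later misses with label }i]\le\frac{3(1+\log H)}\kappa\le\frac L\kappa. \tag{13}
$$

*Step 3: Progress within a block.* Set

$$
b=\Big\lceil\frac{32kL}\kappa+128\sqrt{\frac{kK}\kappa}\Big\rceil,\qquad g=\Big\lceil\frac b{4k}\Big\rceil .
$$

Consider a block of $b$ successive marked windows. Condition on the history before its first window, and let $C$ be the value of $C_0+N_\ell$ at that time. We claim that, with probability at least $1/2$, at least $\min\{C,b/2\}$ windows of the block are won.

Call a window of the block *early* if at least $g-1$ later windows of the block have the same label. At most $k(g-1)\le b/4$ windows are not early. A *discovery* is an early hit whose label has never won before. Put $d=\lceil2C/g\rceil$, and define three counts within the block:

- $X_1$ counts the misses whose label has won before.
- $X_2$ counts the early misses whose label has not won before and that are preceded by fewer than $d$ discoveries in the block.
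- $X_3$ counts the misses that follow one of the first $d$ discoveries and share its label.

By (13), $\mathbb EX_1\le kL/\kappa\le b/32$. Applying (13) at each of the first $d$ discoveries gives $\mathbb EX_3\le dL/\kappa\le dg/8$.

To bound $X_2$, consider the early windows whose label has not yet won and that are preceded by fewer than $d$ discoveries. Whether a window has this property is determined before its seats are filled. Every hit in such a window is a discovery, so there are at most $d$ such hits. Summing (12) over these windows gives $\frac{\kappa C}{3K}\mathbb EX_2\le d$. Since $C\ge\sqrt{K/\kappa}$,

$$
\mathbb EX_2\le\frac{3K}{\kappa C}\Big(\frac{2C}g+1\Big)
\le\frac{24kK}{\kappa b}+3\sqrt{\frac K\kappa}
\le\Big(\frac{24}{128^2}+\frac3{128}\Big)b\le\frac b{32}.
$$

By Markov's inequality, with probability at least $1/2$ we have both $X_1+X_2\le b/4$ and $X_3\le dg/2$. On this event there are two cases.

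- If there are fewer than $d$ discoveries, every early miss is counted by $X_1$ or $X_2$. The block then has at most $b/2$ misses, and hence at least $b/2$ wins.
- Otherwise, the first $d$ discoveries have distinct labels. Together with the later windows of the block that carry those labels, they make up at least $dg$ windows. At most $dg/2$ of these are misses, so the block has at least $dg/2\ge C$ wins.

This proves the claim.

*Step 4: Combining the blocks.* Form $\lfloor B/b\rfloor$ disjoint successive blocks. In expectation, at least half of them have the number of wins stated in Step 3. Each such block either contains at least $b/2$ wins or at least doubles $C_0+N_\ell$. This quantity is nondecreasing and stays in $[1,2H]$, so it doubles at most $L$ times. Consequently,

$$
\mathbb EN\ge\frac b2\Big(\frac12\Big\lfloor\frac Bb\Big\rfloor-L\Big)
\ge\frac B4-bL
\ge\frac B4-\frac{32kL^2}\kappa-129L\sqrt{\frac{kK}\kappa}. \tag{14}
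$$

Finally, unmark all windows whose label satisfies $B_i<L^2/\kappa$. Each removed label has $B_i\le L\sqrt{B_i/\kappa}$, and each retained label has $L^2/\kappa\le L\sqrt{B_i/\kappa}$. Applying (14) to the retained windows, with $k$ replaced by the number of retained labels, gives (11). If no label is retained, the right side of (11) is negative and there is nothing to prove. ∎

We now connect Lemma 2 to Algorithm 1. Let $\mathcal G$ be the sigma field generated by $(o_t,\xi_t,U_t)_{t\le T}$ and the seating randomness of all layers below $j$. A seat is updated only in rounds that it owns. In those rounds, the played arm is its candidate or a sample from the layer below it. By Assumption 1 and induction over the layers, the whole sequence $(x_t^{j-1})_{t\le T}$ is $\mathcal G$-measurable. So are all the variables $a_t(i)$ and $z_t(\sigma,i)$.

For a tester of layer $j$, let $\mathcal A_{\ell,\sigma}$ be the set of arms $i$ with the following property. As $P$ runs through the prefixes of window $\ell$, the product

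$$
e^{-L}\prod_{t\in P}\big(1+z_t(\sigma,i)\big) \tag{15}
$$

reaches $[1,\infty)$ without first entering $(0,e^{-7L^2}]$.

These sets are $\mathcal G$-measurable. A seat finishes with wealth at least $1$ exactly when its candidate belongs to the corresponding set. The tester's seating randomness is independent of $\mathcal G$. Hence, conditionally on $\mathcal G$, the tester follows the process of Lemma 2.

**Lemma 3.** Let $R_j=\sum_tr_t(u_t)-\mathbb E\sum_t\langle x_t^j,r_t\rangle$. For $j\ge1$, let $G_j=\sum\theta\,\mathbb EN$, where the sum is over the testers of layer $j$. Then

$$
R_{j-1}\le24L^2G_j+3100L^5\Psi\sqrt{T/f_j}.
$$

*Proof.* We first give a lower bound on (15). For $|z|\le1/2$, we have $(1+z)^{-1}\le1-z+2z^2$. Thus (7) gives

$$
\mathbb E_t\big(1+z_t(\sigma,i)\big)^{-1}\le\exp\big(-a_t(i)/\theta+8/n\big).
$$

For a fixed window, seat and arm, the products

$$
\prod_{t\in P}\frac{\exp(a_t(i)/\theta-8/n)}{1+z_t(\sigma,i)}
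$$

over growing prefixes $P$ therefore form a nonnegative supermartingale starting at $1$. By Lemma 4, it reaches $e^L$ with probability at most $e^{-L}$.

The layer has at most $4T^2K$ combinations of tester, window, seat and arm. So there is an event $\mathcal E\in\mathcal G$, of probability at least $1-1/T$, on which every combination and every prefix satisfy

$$
-L+\sum_{t\in P}\log\big(1+z_t(\sigma,i)\big)\ge\frac{A(P,i)}\theta-3L. \tag{16}
$$

Here we used $8\le L$. We now work on $\mathcal E$.

Consider a segment $I$ of $u$, with arm $i$, such that $A(I,i)>0$. Let $D$ maximize $A(D,i)$ among the dyadic subintervals of $I$, with ties broken by a fixed rule. Write $M=A(D,i)$ and $n=|D|$. Every interval is a disjoint union of dyadic intervals with at most two of each length, and hence of at most $L$ dyadic intervals. It follows that $M>0$, and that every subinterval of $I$ has advantage at most $LM$. In particular,

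$$
A(I,i)\le LM,\qquad A(P,i)=M-A(D\setminus P,i)\ge-LM \tag{17}
$$

for every prefix $P$ of $D$.

Call the segment *small* if $M<3L\sqrt{n/f_j}$. By (17) and the Cauchy–Schwarz inequality, the total advantage of the small segments is at most

$$
3L^2\sqrt{ST/f_j}\le3L^2\Psi\sqrt{T/f_j}.
$$

If the segment is not small, let $m$ be the largest power of two with $3L\sqrt{mn/f_j}\le M$. Then $\theta=\sqrt{mn/f_j}$ satisfies

$$
3L\theta\le M<6L\theta. \tag{18}
$$

Since $M\le n$, we have $\theta\le n/4$ and $m=f_j\theta^2/n\le T$. Hence layer $j$ has a tester with these parameters, and $D$ is one of its windows.

By (16)–(18), for every seat of this tester, the logarithm of (15) exceeds $-6L^2-3L\ge-7L^2$ on all prefixes of $D$, and is nonnegative at $P=D$. Thus $i$ belongs to $\mathcal A_{\ell,\sigma}$ for every seat $\sigma$, where $\ell$ is the index of $D$. Mark $D$ for this tester with label $i$. By (17) and (18), $A(I,i)\le6L^2\theta$.

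The marks are $\mathcal G$-measurable, and different segments mark disjoint windows. Each tester has at most $k$ labels and satisfies $B_i\le S_i$. Lemma 2 and (8) give, for each tester,

$$
\theta B\le4\theta\,\mathbb E[N\mid\mathcal G]+516L\Psi\sqrt{T/f_j}.
$$

We sum over the segments, discard those with nonpositive advantage, and use that there are at most $L^2$ testers. On $\mathcal E$, this yields

$$
\sum_ta_t(u_t)\le24L^2\sum\theta\,\mathbb E[N\mid\mathcal G]+(3L^2+3096L^5)\Psi\sqrt{T/f_j}.
$$

Outside $\mathcal E$, the left side is at most $T$. Its expectation is $R_{j-1}$, and the right side is always nonnegative. Taking expectations proves the lemma. ∎

### B. Proof of Theorem 1

We first bound the regret of each layer. Summing (9) over the testers of layer $j$ and using the definition of $x_t^j$ gives

$$
G_j\le2L^2(R_{j-1}-R_j+1). \tag{19}
$$

Let $Q_j=3200L^5\Psi\sqrt{T/f_j}$. Substituting (19) into Lemma 3 gives $R_{j-1}\le\gamma^{-1}(R_{j-1}-R_j)+Q_j$, that is,

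$$
R_j\le\rho R_{j-1}+\gamma Q_j .
$$

We have $R_0\le T\le e^{L/2}\le\rho^{-J/2}\le Q_0$. Moreover, $Q_{j-1}=Q_j/\sqrt\rho$ and $2\sqrt\rho+\gamma\le2$. By induction,

$$
R_j\le2Q_j=2Q_J\,\rho^{-(J-j)/2}\qquad(0\le j\le J). \tag{20}
$$

We now account for the arms that are actually played. Let $\pi_j\le L^2f_j$ be the probability that the owner belongs to layer $j$. It is deterministic and does not depend on the round. By Step 3 of the algorithm,

$$
\mathrm{Reg}(u)=\Big(1-\sum_{j=1}^J\pi_j\Big)R_J+\sum_{j=1}^J\pi_jR_{j-1}+\sum_{j=1}^J\Gamma_j,
$$

where $\Gamma_j$ is the sum of the left sides of (10) over the testers of layer $j$. Put $\phi_j=6L^4f_j$. By (10) and (19),

$$
\Gamma_j\le\phi_j(R_{j-1}-R_j+1)+3L^4\sqrt{f_jKT}.
$$

Since $\phi_j-\phi_{j-1}=\gamma\phi_j=f_j/8$, summation by parts gives

$$
\mathrm{Reg}(u)\le\Big(1-\sum_j\pi_j-\phi_J\Big)R_J+\sum_j\Big(\pi_j+\frac{f_j}8\Big)R_{j-1}+\phi_0R_0+\sum_j\Big(\phi_j+3L^4\sqrt{f_jKT}\Big).
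$$

All coefficients of the $R_j$ are nonnegative, because $\sum_j\pi_j\le1/2$ and $\phi_J\le1/2$. We may therefore substitute upper bounds for the $R_j$, even if some of them are negative. Note also that $\sum_j\rho^{(J-j)/2}\le2/\gamma$. The four terms are bounded as follows.

- By (20), the first term is at most $2Q_J$.
- Since $\pi_j+f_j/8\le2L^2f_j=\gamma\rho^{J-j}$, the second term is at most $2\gamma Q_J\rho^{-1/2}\sum_j\rho^{(J-j)/2}\le6Q_J$.
- The third term is at most $\rho^JT\le1$.
- The fourth term is at most $3L^2+30L^5\sqrt{KT}$.

Hence $\mathrm{Reg}(u)\le9Q_J=28800\sqrt{96}\,L^8\Psi\sqrt T$, which proves (6). The last statement of the theorem follows from $\sum_i\sqrt{S_i}\le\sqrt{kS}$. ∎

### C. Proof of Corollary 1

Condition on the reward vectors, apply Theorem 1, and take expectations. Since $I_t$ is independent of $r_t$, every fixed comparator $v$ satisfies

$$
\mathbb E\sum_t\big(\mu_t(v_t)-\mu_t(I_t)\big)=\tilde O\big(\Psi(v)\sqrt T\big).
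$$

Taking $v=u$ gives the bound in terms of $S$.

For the bound in terms of $V$, divide $[T]$ into blocks of length $\tau$, with the last block possibly shorter. On each block, let $v$ equal the value of $u$ in the first round of that block. Then $v$ has at most $k$ arms and at most $T/\tau+1$ segments. In each round, its suboptimality is at most twice the variation within the block, so its total suboptimality is at most $2\tau V$. The regret is therefore at most

$$
2\tau V+\tilde O\big(\sqrt{kKT}+T\sqrt{k/\tau}\big).
$$

If $V=0$, take $\tau=T$. Otherwise, take $\tau=\lceil(T\sqrt k/V)^{2/3}\rceil$. The quantity inside the ceiling is at least $1$ because $V\le T$, and the claimed bound follows. ∎

### D. Proof of Theorem 2

Let $(a,g)$ be either $(k,S)$ or $(K,k)$. Form $g$ blocks of length $\lfloor T/g\rfloor\ge T/(2g)$. In each block, draw the rewards of arms $1,\dots,a$ from the distribution of Lemma 5, independently of the other blocks. Set all remaining rewards to zero.

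Let $u$ play the best arm of $[a]$ in each block, and keep its last arm in any leftover rounds. It has at most $g\le S$ segments and at most $\min\{a,g\}=k$ arms.

Conditionally on the history before a block, the learner defines an algorithm for that block. A pull outside $[a]$ can be simulated by pulling arm $1$ and reporting zero to the learner, which does not lower the collected reward. Lemma 5 thus applies to each block, and the average regret is at least

$$
\frac g{20}\min\Big\{\sqrt{\frac{aT}{2g}},\frac T{2g}\Big\}\ge\frac1{40}\min\big\{\sqrt{agT},\,T\big\}.
$$

Some fixed realization of the rewards attains at least this average. One of the two choices of $(a,g)$ has $ag\ge k(S+K)/2$, and $40\sqrt2<60$. ∎

### E. Auxiliary Results

**Lemma 4** (Ville's inequality). If $(Z_t)$ is a nonnegative supermartingale with $Z_0=1$, then $\mathbb P(\sup_tZ_t\ge\lambda)\le1/\lambda$ for every $\lambda>0$.

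**Lemma 5** ([3, Theorem 5.1]). For every number of arms $a\ge2$ and every horizon $n$, there is a distribution over reward assignments in $[0,1]$ with the following property. Every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{an},n\}$ against the best fixed arm in hindsight. The expectation is over both the rewards and the algorithm's randomization.

## References

[1] O. Bousquet and M. K. Warmuth, "Tracking a small set of experts by mixing past posteriors," *JMLR*, 2002.

[2] W. M. Koolen, D. Adamskiy, and M. K. Warmuth, "Putting Bayes to sleep," *NeurIPS*, 2012.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[4] K. Zheng, H. Luo, I. Diakonikolas, and L. Wang, "Equipping experts/bandits with long-term memory," *NeurIPS*, 2019.

[5] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh, "Non-stationary bandits and meta-learning with a small set of optimal arms," arXiv:2202.13001, 2022.

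[6] M. Khodak, I. Osadchiy, K. Harris, M.-F. Balcan, K. Y. Levy, R. Meir, and Z. S. Wu, "Meta-learning adversarial bandit algorithms," *NeurIPS*, 2023.

[7] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári, "Context-lumpable stochastic bandits," *NeurIPS*, 2023.

[8] C. Lu and Z. Zhang, "Optimal online regret for context-lumpable bandits," arXiv:2610.18258, 2026.

[9] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

[10] Y. Abbasi-Yadkori, A. György, and N. Lazić, "A new look at dynamic regret for non-stationary stochastic bandits," *JMLR*, 2023.

[11] J. Suk and S. Kpotufe, "Tracking most significant arm switches in bandits," *COLT*, 2022.

[12] T. V. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," *NeurIPS*, 2021.

[13] J. Qian and C.-Y. Wei, "Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses," preprint, 2026 (cited from memory).

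[14] M. Zhang, "Toward optimal switching regret for multi-armed bandits with oblivious adversary," preprint, 2026 (cited from memory).

[15] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, "Regret to the best vs. regret to the average," *Machine Learning*, 2008.

[16] A. Sani, G. Neu, and A. Lazaric, "Exploiting easy data in online optimization," *NeurIPS*, 2014.

[17] T. Lattimore, "The Pareto regret frontier for bandits," *NeurIPS*, 2015.

[18] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

[19] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo, "Online gradient boosting," *NeurIPS*, 2015.

[20] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.
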